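\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\let\epsilon\varepsilon
\def\E{{\operatorname{\bf E}}}
\def\F{\mathcal F}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}
\title{A Sharp Threshold for Perfect Steganography with Finite-State Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider stegosystems that turn $n$ letters of covertext into $n$ transmitted letters and are perfectly secure for every source driven by a deterministic automaton with at most $s$ states. Neither the automaton nor the probabilities are known. For a fixed alphabet of $q\ge2$ letters we find a sharp threshold at $s^*=\log n/((q-1)\log\log n)$. If $s\le(1-\epsilon)s^*$, hidden text can be sent without a key at a speed approaching the entropy. If $s\ge(1+\epsilon)s^*$, then on any fixed irreducible finite-state source with positive probabilities every such system, even one with a key, returns the covertext unchanged with probability $1-n^{-\omega(1)}$.

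The same argument applies to the problem of separating words. For almost all words of length $n$, the number of states needed to separate the word from any other given word of length at most $n$ is, in the worst case over the other word, $\Theta(\log n/\log\log n)$.
\end{abstract}
\end{frontmatter}

\section{Introduction}
In this work we determine how far perfectly secure universal steganography extends from Markov sources of covertext to finite-state sources of unknown structure. Up to a certain number of states, almost all the entropy of the source can be used for hidden text. Slightly above that number, nothing can be hidden.

Following Cachin \cite{Cachin}, a stegosystem is called perfectly secure if its output has exactly the distribution of the covertext. B.~Ryabko and D.~Ryabko constructed such systems for unknown i.i.d.\ sources \cite{RR09} (see also \cite{BH}), and then for unknown Markov sources with a known bound on the order \cite{RR11}. Their encoder replaces a block of covertext by another block of the same type, selected by the hidden text. It needs no key, and its speed tends to the entropy. The method is related to the extraction of fair bits by Elias \cite{Elias}, whose Markov versions are studied in \cite{ZB,SW}.

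The authors of \cite{RR11} point out that real covertexts often do not have finite memory, and ask what is possible for other sources. They exhibit incompressible sources on which any perfect system of linear speed needs an exponentially long description. This leaves open what happens for sources that are simple but not Markov.

The standard model of this kind is the finite-state source: a deterministic automaton reads the letters produced so far, and its state determines the distribution of the next letter. If the automaton is known and has $s$ states, the method of \cite{RR11} loses $O(s\log n)$ bits on a block of length $n$, so it works for all $s=o(n/\log n)$. In data compression one can go just as far with an unknown automaton, since the automaton can be described in $O(s\log s)$ bits (cf.\ \cite{WMF}). We show that for perfect steganography with an unknown automaton the limit is exponentially smaller. For an alphabet of $q$ letters it is
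\begin{equation}\label{eq:star}
s^*=s^*(n)=\frac{\log n}{(q-1)\log\log n}.
\end{equation}
With $(1-\epsilon)s^*$ states the speed still tends to the entropy. With $(1+\epsilon)s^*$ states the expected number of hidden bits in the whole block tends to zero, for every fixed irreducible finite-state source with positive probabilities, such as a fair coin. This holds whatever the complexity of the system and whatever key it uses. If security is required only for stationary sources, the threshold is the same, and above it the stationary versions of these sources carry $O(\log^4n)$ hidden bits. Throughout we keep the block model of \cite{RR11}, in which the encoder sees only as many letters as it sends.

The reason for the negative result is that a typical word is determined by the numbers of times it uses the transitions of small automata. A weaker statement follows from known results. A random i.i.d.\ word is determined by the counts of its subwords of length $C\log n$, for a suitable $C$ \cite{DFS,AMRW}, and each such count is a transition count of an automaton with $O(\log n)$ states. We know of no better bound in the literature.

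The main idea that takes us below $\log n$ is this. An automaton that searches for a subword stores one letter per state. Yet a transition can point to any of $s$ states, so an automaton can hold about $(q-1)s\log s$ bits; this quantity is familiar as the VC-dimension of $s$-state automata \cite{IT}. We use almost all of it to store checksums of one stretch of the text. The resulting automaton does not recognize the stretch, because it can be traversed by short cuts, which occur everywhere in a long random word. However, if its counts are summed over all ways of deleting stored checksums, the short cuts cancel. Only passages that meet every checksum remain, and these identify a place in the text.

The argument also bears on the problem of separating two words by a small automaton \cite{GK,Robson,Chase}. Some pairs of words of length $n$ need $\Omega(\log n)$ states, while a random pair needs $O(1)$ states on average \cite{DESW}. The half-adversarial case is the subject of recent work by Bathie \cite{Bathie}. We show that if one word is uniformly random and the other is chosen by an adversary, then with high probability the answer lies between $(1-\epsilon)s^*$ and $(2+\epsilon)s^*$. To our knowledge, its order of growth had not been determined.

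{\bf Contents.} Section~\ref{sec:not} fixes the model. Section~\ref{sec:pos} gives the stegosystem for $s$ below the threshold. Section~\ref{sec:neg}, the main part of the paper, proves the matching impossibility result and derives the statement on separating words.

\section{Notation and definitions}\label{sec:not}
The alphabet $A$ is fixed and has $q\ge2$ letters. Logarithms are binary, and $n^{-\omega(1)}$ denotes a quantity that is $O(n^{-c})$ for every $c$.

An \emph{automaton} is a complete deterministic finite automaton over $A$ with an initial state. For an automaton $M$ and a word $w$, let $N_M(w;v,a)$ be the number of times $M$ reads the letter $a$ in the state $v$ while processing $w$. The vector of these \emph{transition counts} is $N_M(w)$. A \emph{reset word} of $M$ is a word that takes all states to the same state.

\begin{definition}[finite-state sources]
A finite-state source $\mu$ consists of an automaton $M$ and a distribution $\theta(\cdot|v)$ on $A$ for each state $v$. It assigns to a word the probability
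\begin{equation}\label{eq:prob}
\mu(w)=\prod_{v,a}\theta(a|v)^{N_M(w;v,a)}.
\end{equation}
The source is {\bf positive} if all $\theta(a|v)>0$, and {\bf irreducible} if $M$ is strongly connected. The class of finite-state sources with at most $s$ states is $\F_s$. The class $\F_s^{\rm st}$ consists of the sources obtained from positive irreducible members of $\F_s$ by drawing the initial state from the stationary distribution.
\end{definition}

A Markov source of order $k$ with a given initial context is a finite-state source with $q^k$ states.

\begin{definition}[stegosystem]
Alice has a {\bf covertext} $X\in A^n$ generated by a source $\mu$, and an independent {\bf secret text} $y^*$, an infinite sequence of independent fair bits. An encoder maps $(X,y^*)$ to a word $X'\in A^n$. A decoder maps $X'$ to a finite binary word $Y$, which must always be a prefix of $y^*$. The {\bf speed} of the system is $L_n=\E|Y|/n$. In a system {\bf with a key}, both maps may also depend on a random variable independent of $(X,y^*)$.

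The system is {\bf perfectly secure} for a class of sources if $X'$ has the same distribution as $X$ for every $\mu$ in the class.
\end{definition}

This includes the systems of \cite{RR11}, as well as randomized encoders. Given $X$ and the key, the event $Y=y$ has probability at most $2^{-|y|}$, and $Y$ is a function of $X'$. Therefore
\begin{equation}\label{eq:ent}
nL_n\le H(Y\mid X,\text{key})\le H(X'\mid X).
\end{equation}

\section{A universal stegosystem for finite-state sources}\label{sec:pos}
Write $w\sim_s w'$ if $N_M(w)=N_M(w')$ for all automata $M$ with at most $s$ states. By (\ref{eq:prob}), such words are equally likely under every source with at most $s$ states, from every initial state.

We begin with an example for $s=2$. The words $01$ and $10$ cannot be exchanged, since the source may treat odd and even positions differently. But let $x=0101$ and $y=00010001$. Every map $\varphi$ of a two-element set to itself satisfies $\varphi^3=\varphi$, so $x$ and $y$ induce the same idempotent map on the states. After reading $x$, the automaton is therefore in a state at which both $x$ and $y$ are loops. Thus $xxy\sim_2xyx$, and the choice between these two words can carry one secret bit.

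In general we apply the encoding of \cite{Elias,RR11} to the classes of $\sim_s$. Split each class $T\subset A^n$ into parts whose sizes are the distinct powers of two in the binary expansion of $|T|$. If $X$ lies in a part of size $2^j$, Alice reads $j$ secret bits and sends the word of that part which has this binary number. The receiver finds the part and the number. We make no claim about the running time.

\begin{theorem}\label{th:pos}
Let $0<\epsilon<1$ and $s\le(1-\epsilon)s^*(n)$. For every source in $\F_s\cup\F_s^{\rm st}$, the keyless system just described satisfies the following:
\begin{itemize}
\item[(i)] $X'$ has the same distribution as $X$;
\item[(ii)] $nL_n\ge H(X)-n^{1-\epsilon+o(1)}$, where the $o(1)$ does not depend on the source.
\end{itemize}
\end{theorem}
\begin{proof}
Given the part containing $X$, both $X$ and $X'$ are uniform on it. This proves (i).

Each part of a class is larger than all the smaller parts together. So, given the class $T$ of $X$, the rank of its part in order of decreasing size has mean at most 2, and hence entropy at most 2. It follows that
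$$
nL_n=H(X\mid\text{part})\ge H(X)-H(T)-2.
$$

It remains to count the classes. We need only consider automata in which all states are reachable, up to renaming of states. There are $j^{qj}$ transition tables on $\{1,\dots,j\}$ with initial state 1. If all states are reachable, the $(j-1)!$ renamings of the other states give different tables. So the number of automata to consider is at most
$$
\sum_{j\le s}\frac{j^{qj}}{(j-1)!}\le s^2e^ss^{(q-1)s}.
$$
Each has at most $(n+1)^{qs}$ count vectors. For large $n$ we have $(q-1)s\log s\le(1-\epsilon)\log n$, and so
\begin{equation}\label{eq:classes}
\log|A^n/\!\sim_s|\le qs^3e^ss^{(q-1)s}\log(n+1)\le n^{1-\epsilon+o(1)}.
\end{equation}
This bounds $H(T)$ and proves (ii).
\end{proof}

The counts $N_M(w)$ determine the final state: counting the start as an entry, it is the only state entered more often than it is left. Equivalent blocks therefore leave the source in the same state, and the system stays perfectly secure when applied to consecutive blocks.

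\section{Limitations on steganography above the threshold}\label{sec:neg}
We now show that the number of states in Theorem~\ref{th:pos} is optimal, including the constant factor.

\begin{theorem}\label{th:neg}
Fix $\epsilon>0$ and a positive irreducible finite-state source $\nu$, and let $s\ge(1+\epsilon)s^*(n)$. The following holds for all stegosystems, with or without a key.
\begin{itemize}
\item[(i)] If the system is perfectly secure for $\F_s$ and the covertext comes from $\nu$, then $\Pr(X'\ne X)=n^{-\omega(1)}$ and $nL_n=n^{-\omega(1)}$.
\item[(ii)] If the system is perfectly secure for $\F_s^{\rm st}$ and the covertext comes from the stationary version of $\nu$, then $nL_n=O(\log^4n)$.
\end{itemize}
\end{theorem}

Positivity cannot simply be dropped. If $\nu$ uses only $q'$ letters, where $2\le q'<q$, then the classes that occur can be counted as in (\ref{eq:classes}) with $q'$ in place of $q$, and more states can be tolerated.

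Theorem~\ref{th:neg} rests on the following statement about words.

\begin{theorem}\label{th:words}
Fix $\epsilon>0$ and a positive irreducible finite-state source $\nu$, and let $s=\lfloor(1+\epsilon)s^*(n)\rfloor$. For large $n$ there is a set $G_n\subset A^n$, of $\nu$-probability $1-n^{-\omega(1)}$ from every initial state, with the following property. For any distinct $w,w'\in G_n$ there is an automaton $M$ with at most $s$ states such that
$$
N_M(w)\not\equiv N_M(w')\pmod 2.
$$
If $w$ and $w'$ agree in their first $2s^4$ letters, then $M$ can be chosen to have a reset word that occurs in their longest common prefix.
\end{theorem}

Informally, the proof runs as follows. Let $t$ be the first position at which $w$ and $w'$ differ. An automaton with $o(s)$ states can detect the difference, provided it is started near $t$ (Section~\ref{sec:local}). To start it there, we take a window of the common prefix shortly before $t$ and record it in a table that matches nothing after $t$ (Section~\ref{sec:tables}). We then build automata from all subsets of the table and add their counts modulo~2 (Section~\ref{sec:proofs}).

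Let $\nu$ have $r$ states, let $\gamma>0$ be its smallest letter probability, and let $\nu_v$ denote the source started in the state $v$. Given the past, no letter has probability above $1-\gamma$. After any stopping time the text continues according to some $\nu_v$. We take $s$ as in Theorem~\ref{th:words}, so that
\begin{equation}\label{eq:slogs}
(q-1)s\log s=(1+\epsilon+o(1))\log n .
\end{equation}
Throughout, $n$ is large, and implied constants may depend on $\nu$ and $\epsilon$.

\subsection{Detecting a nearby difference}\label{sec:local}
Let $m=\Theta(\log s)$ be the least integer with $(4s^4)^2(1-\gamma)^m\le1/2$. Put
$$
\lambda=\lceil s^{3/2}\rceil,\qquad I_t=[t-2s^4,\,t+s^4]\cap[1,n].
$$
An \emph{$m$-block} is an interval of $m$ positions. Given $w$ and $t$, an $m$-block inside $I_t$ is \emph{repeated} if $w$ has the same subword on another $m$-block inside $I_t$. Call $w$ \emph{regular} if for every $t$ at most $\lambda$ of the $m$-blocks inside $I_t$ are repeated.

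\begin{lemma}\label{l:regular}
A word generated by $\nu$ is regular with probability $1-n^{-\omega(1)}$.
\end{lemma}
\begin{proof}
Suppose that more than $\lambda$ blocks inside $I_t$ are repeated. Then more than $\lambda/2$ of them are copies of blocks inside $I_t$ that start earlier. Among these copies, $k=\lceil\lambda/(2m)\rceil$ start in the same residue class modulo $m$, and so are disjoint. These $k$ blocks and their originals can be specified in at most $(4s^4)^{2k}$ ways. For each specification, $km$ letters must each equal a prescribed earlier letter, which has probability at most $(1-\gamma)^{km}$. Summing over specifications and over $t$ gives at most $n2^{-k}$. By (\ref{eq:slogs}), $k/\log n\to\infty$.
\end{proof}

The next lemma uses parities of letter counts in residue classes, a standard device for separating words \cite{Robson,DESW,Chase}.

\begin{lemma}\label{l:probe}
Let regular words $w,w'\in A^n$ first differ at position $t$, and let $t_0\in I_t$, $t_0\le t$. There is an automaton $C$ with at most $s^{0.9}$ states, and a transition $(v,a)$ of $C$, such that
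$$
N_C(w_{t_0}\dots w_j;v,a)\not\equiv N_C(w'_{t_0}\dots w'_{j'};v,a)\pmod2
$$
whenever $\max I_t\le j,j'\le n$.
\end{lemma}
\begin{proof}
The automaton has a waiting phase, a counting phase and a final absorbing state.

Suppose $t-t_0\ge\lambda+m$. One of the $m$-blocks ending at $t-1-\lambda,\dots,t-1$ is not repeated in $w$; let $\beta$ be the subword on it. The waiting phase lasts until the first occurrence of $\beta$ has been read. On both inputs this is the chosen block. If $t-t_0<\lambda+m$, the waiting phase is omitted. In either case counting starts on both inputs at the same position $t_1$, with $0\le t-t_1\le\lambda+m$.

Suppose $t+\lambda+m\le n$. Among the $m$-blocks starting at $t+1,\dots,t+\lambda+1$, choose one not repeated in $w$ and one not repeated in $w'$. Let $\beta_1$ and $\beta_2$ be the corresponding subwords of $w$ and $w'$. The counting phase ends as soon as it has read $\beta_1$ or $\beta_2$. Neither occurs within positions $t_1,\dots,t-1$, since the two words agree there and such an occurrence would be a repetition. If $t+\lambda+m>n$, then $\max I_t=n$, and we let counting continue to the end.

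Thus the counting phase reads words $\sigma=\sigma_0\sigma_1\dots$ from $w$ and $\sigma'=\sigma'_0\sigma'_1\dots$ from $w'$ that do not depend on $j,j'$. Both include position $t$, and both have length at most $2(\lambda+m)+1$. Put $a=w_t$. The polynomial
$$
P(x)=\sum_{i:\,\sigma_i=a}x^i+\sum_{i:\,\sigma'_i=a}x^i\in\mathbb F_2[x]
$$
contains the term $x^{t-t_1}$ and has degree $O(s^{3/2})$. For odd primes $p$, the polynomials $1+x+\dots+x^{p-1}$ are pairwise coprime over $\mathbb F_2$. Their degrees for $p\le s^{4/5}$ sum to $\Omega(s^{8/5}/\log s)$, which exceeds $\deg P$. So $x^p-1$ does not divide $P$ for some $p\le s^{4/5}$. This means that in some residue class modulo $p$ the numbers of letters $a$ in $\sigma$ and $\sigma'$ have different parity.

Let the counting phase keep the position modulo $p$. The numbers just mentioned are then sums of counts of transitions of this phase, so one of these transitions has the required property. Using the usual pattern-matching automata \cite{KMP}, $C$ needs $O(pm^2)\le s^{0.9}$ states.
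\end{proof}

\subsection{Recording a window in a table}\label{sec:tables}
Fix $\eta\in(0,1/2)$ with $(1-\eta)^4(1+\epsilon)>1$, and put
\begin{gather*}
J=\lfloor(1-\eta)s\rfloor,\qquad \ell=\lfloor(1-\eta)(q-1)J\rfloor,\\
b=\lfloor(1-\eta)\log s\rfloor,\qquad D=\lceil\log^3s\rceil .
\end{gather*}

{\bf Addresses.} Fix a state $v_0$ of $\nu$ and build a tree by Tunstall's rule \cite{Tunstall}: start with the empty word, and $J$ times split a leaf of greatest $\nu_{v_0}$-probability into its $q$ children. The tree has $J$ inner nodes. Its leaves form a complete prefix code $Z$ of size $(q-1)J+1$, whose elements we call \emph{addresses}. Each inner node, when it was split, was the likeliest of fewer than $|Z|$ leaves. Hence
\begin{equation}\label{eq:tun}
\nu_{v_0}(z)\ge\gamma/|Z|\quad\text{for all }z\in Z .
\end{equation}
Since also $\nu_{v_0}(z)\le(1-\gamma)^{|z|}$, the tree has depth $h=O(\log s)$.

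{\bf Checksums.} There are a constant $m_0$ and a function $f:A^{m_0}\to\{0,1\}$ such that $\nu_v(f=i)\le2^{-(1-\eta)}$ for every state $v$ and $i=0,1$. Indeed, for a uniformly random $f$, each of these $2r$ quantities has mean $1/2$ and variance at most $(1-\gamma)^{m_0}/4$, so Chebyshev's inequality suffices when $m_0$ is large. The \emph{checksum} of a word of length $bm_0$ is the string of values of $f$ on its $b$ consecutive parts of length $m_0$. From any state, any given checksum has probability at most $2^{-(1-\eta)b}$.

\begin{definition}[tables]
A {\bf table} $\tau$ consists of a set $Z_\tau$ of $\ell$ addresses, an entry $(u_z,d_z)\in\{0,1\}^b\times\{0,\dots,D\}$ for each $z\in Z_\tau$, and an exit address $z^*\in Z\setminus Z_\tau$.

The {\bf run} of $\tau$ on a word proceeds from left to right in rounds. A round starts by reading an address $z$. If $z=z^*$, the run exits. If $z\notin Z_\tau\cup\{z^*\}$, it dies. Otherwise it reads $bm_0$ letters and dies unless their checksum is $u_z$; it then skips $d_z$ letters and starts a new round.

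A word {\bf covers} $\tau$ if the run on it exits after having met every address in $Z_\tau$. Letters after the exit are ignored.
\end{definition}

\begin{lemma}\label{l:cover}
A given word covers at most $(D+1)^\ell$ tables. A given table is covered with $\nu_v$-probability at most $2^{-(1-\eta)b\ell}$, for every $v$.
\end{lemma}
\begin{proof}
Suppose we know the word and the list of skips $d_z$, in the order in which their addresses are first met. Then we can follow the run. The first $\ell$ distinct addresses form $Z_\tau$, the checksums that follow them are the $u_z$, and the next new address is $z^*$. So the list determines the table.

A covering run passes at least $\ell$ checksum tests. Each test starts at a stopping time, so it is passed with conditional probability at most $2^{-(1-\eta)b}$.
\end{proof}

A \emph{window} is a subword of length $s^2$. Its first $m$ letters are its \emph{marker}, and the rest is its \emph{body}. We try to build a table from the body, choosing the skips so that no address is used twice.

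Let $z_1$ be the address with which the body begins. Suppose that distinct addresses $z_1,\dots,z_i$ have been located, where $i\le\ell$. Let $u_{z_i}$ be the checksum of the $bm_0$ letters after $z_i$. For $d=0,\dots,D$, consider the address that starts after $d$ further letters. Among those different from $z_1,\dots,z_i$, take the one that ends first, breaking ties by the least $d$. Call it $z_{i+1}$ and put $d_{z_i}=d$. If there is no such address, the construction \emph{fails}. At the end put $Z_\tau=\{z_1,\dots,z_\ell\}$ and $z^*=z_{\ell+1}$.

This inspects $O(s\log^3s)$ letters, all within the window. If it succeeds, the body covers the resulting table.

\begin{lemma}\label{l:fail}
Given any text preceding the window, the construction fails with probability $o(1)$, uniformly in that text.
\end{lemma}
\begin{proof}
Since we take the address that ends first, the end of each $z_i$ is a stopping time. Divide the $D$ letters after the next checksum into $\lfloor D/(r+h)\rfloor=\Omega(\log^2s)$ groups of $r+h$ letters. In each group, given the past, the source follows a fixed path of fewer than $r$ letters to $v_0$ with probability at least $\gamma^r$. By (\ref{eq:tun}), it then emits an unused address with probability at least $\gamma(|Z|-\ell)/|Z|\ge\gamma\eta$. So the probability of failure is at most $\ell(1-\gamma^{r+1}\eta)^{\Omega(\log^2s)}=o(1)$.
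\end{proof}

For $2s^4<t\le n$, divide the positions $t-2s^4,\dots,t-s^4-1$ into $s^2$ windows. Call such a window \emph{private} for $w$ if its table is defined and no suffix of $w_{t+1}\dots w_n$ covers that table.

\begin{lemma}\label{l:private}
With probability $1-n^{-\omega(1)}$, for every $t$ with $2s^4<t\le n$ at least two thirds of these windows are private.
\end{lemma}
\begin{proof}
Fix $t$ and write $w=xy$ with $|x|=t$. We have $\nu(xy)\le\nu(x)\sum_v\nu_v(y)$. It therefore suffices to bound the probability over $x$ for each fixed $y$, and to multiply by $r$.

The suffixes of $y$ cover at most $n(D+1)^\ell$ tables. If a window is not private, then either its construction fails or its body covers one of these tables. By Lemmas \ref{l:cover} and~\ref{l:fail}, given the preceding text this has probability at most
$$
\rho=o(1)+n(D+1)^\ell2^{-(1-\eta)b\ell}.
$$
Here $\ell\log(D+1)=O(s\log\log s)=o(\log n)$, while (\ref{eq:slogs}) gives
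$$
(1-\eta)b\ell=\big((1-\eta)^4(1+\epsilon)+o(1)\big)\log n .
$$
By the choice of $\eta$, we get $\rho=o(1)$. So more than a third of the windows are non-private with probability at most $2^{s^2}\rho^{s^2/3}\le2^{-s^2}$. The total over all $t$ is at most $rn2^{-s^2}=n^{-\omega(1)}$.
\end{proof}

\subsection{Proofs of the theorems}\label{sec:proofs}
\begin{proof}[Proof of Theorem~\ref{th:words}]
Let $G_n$ consist of the regular words with the property in Lemma~\ref{l:private}. The estimates above hold from every initial state. Let $w,w'\in G_n$ first differ at $t$. If $t\le2s^4$, Lemma~\ref{l:probe} with $t_0=1$ gives the automaton. So assume $t>2s^4$.

{\em Choice of a window.} The $s^2$ windows associated with $t$ lie in the common prefix, and at least $s^2/3$ of them are private for both words. At most $2\lambda<s^2/3$ of them have a marker that is repeated inside $I_t$ in $w$ or in $w'$. Choose a window that is private for both words and whose marker $\alpha$ is repeated in neither. Let $\tau$ be its table, and let $t_0$ be the position just after the exit of the run of $\tau$ on its body. Take $C$ and $(v,a)$ from Lemma~\ref{l:probe} for this $t_0$.

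{\em The automata.} For each $S\subset Z_\tau$, let $B_S$ be the automaton that performs the run of $\tau$, except that it also dies at the addresses in $Z_\tau\setminus S$. On exit it passes to the initial state of $C$.

The automaton $B_S$ reads addresses with the $J$ inner nodes of the tree, the root being its initial state. The last letter of an address $z\in S$ leads to a subroutine that tests the checksum $u_z$, skips $d_z$ letters and returns to the root. A subroutine has at most $bq^{m_0}+D$ states, and addresses with equal entries share one. Including $C$ and one dead state, the number of states outside the tree is at most
$$
R=2^b(D+1)(bq^{m_0}+D)+s^{0.9}+1=o(s/\log s).
$$

Let $M_S$ run $B_S$ and also remember the longest suffix $\kappa$ of the input that is a prefix of $\alpha$. Whenever $\kappa$ becomes $\alpha$, it moves $B_S$ to the root. Keep only the reachable states. Then $\alpha$ is a reset word of $M_S$.

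Remembering $\kappa$ costs few states. When $B_S$ is at an inner node $z$, the input ends with $z$. If $z$ is not a subword of $\alpha$, then $|\kappa|<|z|$, so $z$ determines $\kappa$. As $\alpha$ has at most $m^2+1$ subwords, the number of states of $M_S$ is at most
$$
J+(m+1)(R+m^2+1)=(1-\eta+o(1))s\le s .
$$

{\em Cancellation.} For $x\in A^n$ put
$$
\Phi(x)=\sum_{S\subset Z_\tau}\ \sum_\kappa N_{M_S}\big(x;(v,\kappa),a\big)\ \bmod 2 .
$$
Cut $x$ into \emph{pieces} after every position at which an occurrence of $\alpha$ ends. The cuts do not depend on $S$. On each piece $M_S$ runs $B_S$ afresh from the root, so
$$
\Phi(x)\equiv\sum_{\text{pieces }g}\ \sum_{S\subset Z_\tau}N_{B_S}(g;v,a)\pmod 2 .
$$
If the run of $\tau$ on $g$ does not exit, no $B_S$ reaches $C$. Suppose it exits after meeting the set of addresses $U\subset Z_\tau$. Then $B_S$ reaches $C$ exactly when $S\supset U$, and it does so at the same position for all such $S$. There are $2^{\ell-|U|}$ such sets, an even number unless $U=Z_\tau$. Consequently,
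\begin{equation}\label{eq:phi}
\Phi(x)\equiv\sum_{\text{pieces $g$ covering }\tau}N_C(\bar g;v,a)\pmod 2,
\end{equation}
where $\bar g$ is the part of $g$ after the exit.

{\em Comparison.} Apply (\ref{eq:phi}) to $w$ and $w'$. The pieces up to the end of the chosen marker are the same in both words. In each word the next piece begins with the body of the window, so it covers $\tau$, and its part after the exit starts at $t_0$. This piece extends at least to $\max I_t$, because the marker is not repeated inside $I_t$. By Lemma~\ref{l:probe}, its contributions in the two words have different parity. All later pieces begin after $t$, and none of them covers $\tau$, because the window is private.

Hence $\Phi(w)\ne\Phi(w')$, and so $N_{M_S}(w)\not\equiv N_{M_S}(w')\pmod2$ for some $S$. The reset word $\alpha$ of this automaton occurs in the common prefix.
\end{proof}

To pass to stegosystems, we use the standard fact that a transformation preserving all distributions of a family must preserve their likelihood ratios. A counterpart for random number generation is \cite[Lemma~1]{SW}. We include a short proof.

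\begin{lemma}\label{l:suff}
Suppose a stegosystem is perfectly secure for a class that contains the uniform i.i.d.\ source. If it turns $w$ into $w'$ with positive probability, then $\mu(w)=\mu(w')$ for all $\mu$ in the class.
\end{lemma}
\begin{proof}
Let $K(w,w')$ be the probability, over the secret text and the key, that $w$ is turned into $w'$. Security for the uniform source makes $K$ doubly stochastic. Security for $\mu$ means that $\sum_w\mu(w)K(w,w')=\mu(w')$. Together these give
$$
\sum_{w,w'}K(w,w')\big(\mu(w)-\mu(w')\big)^2=2\sum_w\mu(w)^2-2\sum_{w'}\mu(w')^2=0,
$$
so every term on the left vanishes.
\end{proof}

Observe also that if the products (\ref{eq:prob}) for two words agree for all positive $\theta$, then the words have the same counts $N_M$. Indeed, let one $\theta(a|v)$ tend to zero while the others stay bounded away from zero. The product then vanishes to the exact order $N_M(w;v,a)$.

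\begin{proof}[Proof of Theorem~\ref{th:neg}]
Both classes grow with $s$, so we may take $s=\lfloor(1+\epsilon)s^*\rfloor$. For large $n$ the actual source belongs to the class. Hence each of $X$ and $X'$ lies outside $G_n$ with probability $n^{-\omega(1)}$.

(i) By Lemma~\ref{l:suff} and the observation after it, $X\sim_sX'$ almost surely. If both words lie in $G_n$, Theorem~\ref{th:words} forces $X=X'$. So $\Pr(X\ne X')=n^{-\omega(1)}$. Fano's inequality gives $H(X'|X)=n^{-\omega(1)}$, and (\ref{eq:ent}) completes the proof.

(ii) Suppose that $w,w'\in G_n$ agree in their first $2s^4$ letters and are equally likely under all sources in $\F_s^{\rm st}$. We claim that $w=w'$. If not, take $M$ and its reset word $\alpha$ from Theorem~\ref{th:words}, and write $w=x\alpha y$ and $w'=x\alpha y'$. Let $M'$ be the automaton formed by the states reachable from the state to which $\alpha$ leads, started in that state. It is strongly connected. For any positive $\theta$, the stationary source $\mu$ on $M'$ satisfies
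$$
\mu(w)=\mu(x\alpha)\prod_{v,a}\theta(a|v)^{N_{M'}(y;v,a)},\qquad \mu(x\alpha)>0,
$$
and similarly for $w'$. It follows that $N_{M'}(y)=N_{M'}(y')$. Thus $N_M(w)=N_M(w')$, a contradiction.

By this claim and Lemma~\ref{l:suff}, whenever $X'\in G_n$ it is determined by $X$ and its own first $2s^4$ letters. Therefore
$$
H(X'|X)\le1+2s^4\log q+\Pr(X'\notin G_n)\,n\log q=O(\log^4n),
$$
and (\ref{eq:ent}) applies again.
\end{proof}

\subsection{Separating a random word from all others}
An automaton \emph{separates} two words if it ends in different states on them. For $w\in A^n$, let $\operatorname{sep}(w)$ be the least $k$ such that every other word of length at most $n$ is separated from $w$ by some automaton with at most $k$ states.

\begin{corollary}
For every $\epsilon>0$, all but $o(q^n)$ words $w\in A^n$ satisfy
$$
(1-\epsilon)s^*(n)\le\operatorname{sep}(w)\le(2+\epsilon)s^*(n).
$$
\end{corollary}
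\begin{proof}
We may assume $\epsilon<1$. Transition counts determine the final state, so a word with $\operatorname{sep}(w)\le s$ is alone in its class of $\sim_s$. For $s=\lfloor(1-\epsilon)s^*\rfloor$ there are only $2^{o(n)}$ such words, by (\ref{eq:classes}).

For the upper bound, apply Theorem~\ref{th:words} to the uniform source with $s=\lfloor(1+\epsilon/2)s^*\rfloor$. Call two words \emph{alike} if no automaton with at most $2s$ states separates them; this is an equivalence relation. The parity of a transition count can be stored by doubling the states, so no two members of $G_n$ are alike. Hence every word is alike to at most one member of $G_n$.

A counter modulo $s$ separates words of length $n$ from words of lengths $n-s+1,\dots,n-1$. So a word $w\in G_n$ with $\operatorname{sep}(w)>2s$ is alike to a word in $A^n\setminus G_n$ or to a word of length at most $n-s$. There are $o(q^n)$ words of these two kinds, and each accounts for at most one such $w$.
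\end{proof}

The factor 2 between these bounds comes from storing the parity, and we do not know whether it can be removed. It does not arise for stegosystems, because the probability of a word depends on the counts themselves.

\end{document}
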